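# The Minimax Precision of Staggered Rollouts with Latent Factors and Carryover Effects

Claude

*Autonomous unpublished manuscript*

A staggered rollout is usually run to learn the long-run effect of a treatment whose impact builds up gradually, on units that follow different unobserved trends. We determine how precisely this can be done. Consider $N$ units, $T$ periods, carryover of length $\ell$, noise variance $\sigma^2$, two-way fixed effects, and $k$ unrestricted latent factors. Over all irreversible designs, including adaptive ones, and over all estimators, the minimax variance for the long-run effect is $\sigma^2(k+1)e^{\Phi}/(NT)$, up to a factor polynomial in $\Phi$. The exponent $\Phi$ is explicit and is asymptotic to $\pi k\ell/T$ when $k+\ell\ll T$. Latent factors and carryover are therefore inexpensive separately and exponentially expensive together. Allowing the treatment to be removed saves the factor $k+1$ and leaves the exponent unchanged. A randomized linear rollout attains the bound. Without carryover, it attains the sharp minimax constant for every even $k$.

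*Key words:* Experimental Design, Staggered Rollouts, Latent Factors, Carryover Effects, Minimax Estimation

## 1. Introduction

Firms and public agencies often introduce a treatment to different units at different dates and cannot withdraw it afterwards. Xiong, Athey, Bayati and Imbens (2019), henceforth XABI, ask how these dates should be chosen. Their most general model has unit effects, time effects, latent factors, and treatment effects that carry over for $\ell$ periods. Without carryover, they recommend treating a fraction $(2t-1)/(2T)$ of the units in period $t$. With carryover, they recommend an S-shaped schedule.

These results leave open how much such an experiment can reveal. They concern one estimator, generalized least squares, whose weights depend on the latent loadings. They take the factors to be serially uncorrelated, and Remark 15 of XABI explains that the optimality conditions can be incompatible when factors trend. With carryover, they maximize the trace of the information matrix, which can be large even when the long-run effect is barely identified.

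We optimize over all designs and all estimators, and assume nothing about the factors except their number.

Our first main contribution is the minimax variance for the long-run effect. It grows like $e^{\pi k\ell/T}$ when $k+\ell\ll T$, and we find the exact exponent whenever $(k+\ell)/T$ is bounded away from one. The source of the difficulty is that an effect which builds up smoothly looks almost exactly like a combination of $k$ smooth trends, whatever the adoption date. Randomizing, adapting, and switching the treatment off do not remove this resemblance.

Our second main contribution is a procedure that attains the bound. It combines the linear rollout with random pairing, one singular value decomposition, and one regression. It needs no condition on factor strength or incoherence, and it applies once $N$ exceeds a constant multiple of $(k+1)^2$. Table 1 collects the results.

| | Irreversible treatment | Reversible treatment |
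|---|---|---|
| No latent factors | $1$ | $1$ |
| $k$ factors, no carryover | $k+1$ | $1$ |
| $k$ factors and carryover | $(k+1)e^{\Phi}$ | $e^{\Phi}$ |

**Table 1** Order of the minimax variance in units of $\sigma^2/(NT)$. The first two rows hold up to constants, and the last up to a factor polynomial in $\Phi$.

Section 2 states the problem, Section 3 gives the results, and Section 4 gives the estimator. Complete proofs are in the appendices.

### 1.1. Related Literature

The closest work is XABI, whose numbering we follow in the arXiv version. The journal version (Xiong et al. 2024) adds an adaptive procedure. Optimal stepped wedge designs are known for specified covariance models (Lawrie et al. 2015, Girling and Hemming 2016). Kenny et al. (2022) study effects that vary with exposure time, and Halkiewicz and Alexeev (2026) compute designs for such effects numerically. Basse et al. (2023) and Bojinov et al. (2023) find minimax temporal designs for prescribed estimators. None of these allows unrestricted latent factors while optimizing the estimator.

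A second literature treats factor models with a given treatment pattern (Bai 2009, Farias et al. 2021, Armstrong et al. 2022). Bordino et al. (2026) prove matching bounds under staggered adoption for counterfactual functionals, with the rank treated as a constant. Our subject is the joint dependence on rank and carryover under the best design. Wolfers (2006) and Meer and West (2016) observed that unit-specific trends can absorb a gradual effect. Theorem 2 measures how much of that loss is unavoidable.

The proofs borrow several tools:

- The Fourier argument for Theorem 1 is the one Ismagilov (1968) used for widths of families of translates.
- One of our least favorable effect profiles is the filter of Dolph (1946).
- Lemma 2 concerns a case of the polynomials of Askey and Wilson (1979). Related exponential rates govern contiguous Fourier submatrices (Barnett 2022, Shah and Urschel 2026).
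- Lemma 4 is a discrete Remez inequality. Sharp continuous versions are due to Tikhonov and Yuditskii (2020), Abreu and Speckbacher (2026), and Gorbachev and Tikhonov (2026). Like the last two, we slide groups of zeros, an idea that goes back to Pólya.
- Lemma 5 adapts volume sampling (Deshpande et al. 2006, Guruswami and Sinop 2012).

## 2. Model and Problem Statement

### 2.1. Data Model

Let $z_{it}\in\{0,1\}$ indicate whether unit $i$ is treated in period $t\in\{1,\dots,T\}$. XABI use the coding $\pm1$, which only rescales the effects. As in their Section 3.3, outcomes are recorded from period $\ell+1$ on.

**Assumption 1 (Data Model).** For $1\le i\le N$ and $\ell<t\le T$,
$$Y_{it}=\alpha_i+\beta_t+L_{it}+\sum_{j=0}^{\ell}\tau_j z_{i,t-j}+\varepsilon_{it}.$$
The parameters $\alpha,\beta,\tau$ and the matrix $L$ are fixed and unknown, subject only to $\operatorname{rank}L\le k$. The errors are independent $\mathcal N(0,\sigma^2)$.

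The target is the *long-run effect* $\theta=\tau_0+\dots+\tau_\ell$.

A *design* chooses the treatments of period $t$ from a random seed and the outcomes recorded before $t$. It is *staggered* if always $z_{it}\le z_{i,t+1}$. Each unit then has an adoption date $a\in\{1,\dots,T+1\}$, with $z_{it}=1\{t\ge a\}$.

The *linear rollout* gives each of the dates $2,\dots,T$ to a fraction $1/T$ of the units, and each of the dates $1$ and $T+1$ to a fraction $1/(2T)$. Units are allocated at random. The treated fraction in period $t$ is $(2t-1)/(2T)$.

We identify an effect profile $p=(p_0,\dots,p_\ell)$ with the polynomial $p(\lambda)=\sum_jp_j\lambda^j$, so its long-run effect is $p(1)$. The response to a treatment path $z$ is the vector
$$x_z(p)=\Big(\sum_jp_jz_{t-j}\Big)_{\ell<t\le T}.$$

### 2.2. Objective

We measure precision by the length of a valid confidence interval. For a design $d$, let $\mathsf V(d)$ be the infimum of all $v$ for which some estimator satisfies
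$$\Pr\big(|\hat\theta-\theta|\le1.96\sqrt v\big)\ge0.95\qquad\text{for all }\alpha,\beta,\tau,L.$$
Here $1.96$ stands for the exact normal quantile. For a normal unbiased estimator, the smallest such $v$ is its variance.

The minimax variances $\mathsf V_{\rm stag}$ and $\mathsf V_{\rm rev}$ are the infima of $\mathsf V(d)$ over staggered designs and over all designs. All our lower bounds come from the following fact.

**Proposition 1.** Let $W\subset\mathbb R^{T-\ell}$ be spanned by $\vec1$ and at most $k$ other vectors. Let $p$ be a real profile with $p(1)=1$, and let $f\in\mathbb R^{T-\ell}$. Suppose that $\operatorname{dist}(x_z(p)-f,W)^2\le J$ for every path $z$ that the design $d$ can use. Then $\mathsf V(d)\ge\sigma^2/(NJ)$.

In particular, both minimax variances are infinite when $k+\ell+1\ge T$.

## 3. Results

### 3.1. Optimal Solutions without Carryover Effects

For even $k=2r\le T-2$, define
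$$S_k=\frac1{4T}\sum_{j=r+1}^{T-r-1}\frac1{\sin^2(\pi j/T)}.$$

**Theorem 1 (Latent Factors Only).** Suppose Assumption 1 holds with $\ell=0$ and even $k\le T-2$. For every $N$,
$$\mathsf V_{\rm stag}\ge\frac{\sigma^2}{NS_k}.$$
The linear rollout attains this bound within a factor $1+o(1)$ as $N/(T+k^2)\to\infty$.

We have $S_0=(T^2-1)/(12T)$, while $S_k\sim T/(\pi^2k)$ for $1\ll k\ll T$. In the latter range the minimax variance is asymptotic to $\pi^2\sigma^2k/(NT)$. By monotonicity in $k$, this asymptotic formula also holds for odd $k$.

**Intuition.** Once the fixed effects are removed, the possible treatment paths are the cyclic shifts of one sawtooth. The always-treated and never-treated paths give the same shift, which is why each receives half weight. The linear rollout is the uniform distribution on these shifts, and the worst factors are the $k$ slowest sinusoids.

### 3.2. Optimal Solutions with Carryover Effects

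Define
$$\Phi=\Phi(k,\ell,T)=\frac{\pi}{4T}\int_{-k}^{k}\int_{-\ell}^{\ell}\sec\frac{\pi(u+v)}{2T}\,dv\,du. \tag{1}$$
Then $\Phi\ge\pi k\ell/T$, and the ratio of the two sides tends to one as $(k+\ell)/T\to0$.

**Assumption 2 (Margin).** For a fixed $\epsilon\in(0,1)$, $k+\ell+3\le(1-\epsilon)T$.

Constants $C$ depend only on $\epsilon$. We write $A\lessapprox B$ for $A\le(2+\Phi)^CB$, and $A\approx B$ when this holds in both directions.

**Theorem 2 (Latent Factors and Carryover Effects).** Suppose Assumptions 1 and 2 hold and $N\ge C(k+1)^2$. Then
$$\mathsf V_{\rm stag}\approx\frac{\sigma^2(k+1)}{NT}\,e^{\Phi},\qquad \mathsf V_{\rm rev}\approx\frac{\sigma^2}{NT}\,e^{\Phi}.$$
The lower bounds hold for every $N$. The first upper bound is attained by the linear rollout if $N\ge C(T+k^2)$, and otherwise by a linear rollout on a coarser calendar.

**Remark 1.** There is also a lower bound with no unspecified constants. For even $k\le T-3$ and every $N$,
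$$\mathsf V_{\rm stag}\ge\frac{\sigma^2}{NS_k}\cosh^2\frac{\pi(k+2)\ell}{2T}. \tag{2}$$
Consider a 52-week rollout with many units. Six latent factors multiply the minimax variance by $S_0/S_6$, which is about $5.9$. Adding 13 weeks of carryover multiplies it again by at least $\cosh^2\pi>134$.

**Remark 2.** Historical data do not remove the worst case, because the factors may vanish before the experiment begins. One factor can then play the role of the unit effect, and the lower bounds persist with $k-1$ in place of $k$. When history does reveal the loadings, the stratified designs of XABI are the relevant ones.

#### 3.2.1. Overview of the Proof of Theorem 2

For the lower bounds, we take the factors to be slow sinusoids and the effect profile to be a low-pass filter. Every response is then exponentially close to the factor space.

The upper bounds require showing that no other combination of factors and profile is substantially worse. First, Proposition 2 reduces the statistical problem to the singular values of a matrix of responses. Second, volume sampling replaces an arbitrary factor space by slightly more than $k$ sinusoids with frequencies on a grid. Third, a Remez inequality shows that consecutive frequencies are the worst choice. Fourth, that case is solved by an explicit three-term recurrence, whose growth rate is (1).

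### 3.3. Consequences for Other Designs and Targets

**Corollary 1 (Late Start and Early Finish).** In the setting of Theorem 2, let $0\le\kappa\le\ell$ and $k+\ell+3\le(1-\epsilon)(T-\kappa)$. If a staggered design $d$ uses only adoption dates in $[\kappa+1,T+1-\kappa]$, then
$$\mathsf V(d)\gtrapprox e^{\pi k\ell\kappa/T^2}\,\mathsf V_{\rm stag}.$$

The S-shaped design in Theorem 5 of XABI has $\kappa=\lfloor\ell/2\rfloor$. The factor above is bounded in the range $\ell^2=O(T)$ covered by that theorem. Their Remark 9 reports that the design remains optimal for their criterion beyond this range. For the long-run effect, it is exponentially worse than the linear rollout when $\ell$ is proportional to $T$ and $k$ is large.

XABI originally aim at the total error of all the lag coefficients. This has the same exponent.

**Corollary 2 (All Lagged Effects).** Suppose Assumptions 1 and 2 hold and $N\ge C(T+k^2)$. If $|\hat\theta-\theta|$ is replaced by $\|\hat\tau-\tau\|$ in Section 2.2, both minimax variances equal $\sigma^2N^{-1}e^{\Phi+O(\log T)}$, and the linear rollout attains this.

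## 4. Algorithm

A *template* is a list of treatment paths $z^1,\dots,z^G$, with repetitions allowed. The linear rollout has a template with $G=2T$. Let $\bar x(p)$ be the average response, and define the worst-case information
$$I_k=\inf_{p(1)=1}\ \inf_H\ \frac1G\sum_{c=1}^G\big\|P_H\big(x_{z^c}(p)-\bar x(p)\big)\big\|^2. \tag{3}$$
Here $p$ is real, $H$ ranges over subspaces of $\vec1^\perp\subset\mathbb R^{T-\ell}$ with codimension at most $k$ in $\vec1^\perp$, and $P_H$ is the orthogonal projection.

**Algorithm 1 (Paired projection).**

1. Set aside fewer than $2G$ units so that $2G$ divides the number remaining.
2. Pair the units uniformly at random. Independently, allocate the pairs at random to the $G$ paths in equal numbers. Both members of a pair follow the same path.
3. Subtract each unit's time average from its outcomes, and form the matrix of within-pair differences.
4. Let $H$ be the orthogonal complement in $\vec1^\perp$ of the top $k$ right singular vectors of this matrix.
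5. Regress $P_HY_i$ on time effects and the projected treatment lags. Report the sum of the lag coefficients.

The within-pair differences contain no treatment effect. They are also independent of the allocation of pairs to paths. Estimating the factors from them therefore introduces no bias.

**Proposition 2.** For any template with $I_k>0$, Algorithm 1 gives
$$\mathsf V(d)\le(1+o(1))\frac{\sigma^2}{NI_k}\qquad\text{as }\frac N{G+T+k^2}\to\infty,$$
uniformly in all other quantities.

## 5. Concluding Remarks

The difficulty of learning a long-run effect from a panel experiment is governed by $k\ell/T$. Irreversibility costs a further factor of order $k+1$, and the linear rollout incurs no loss beyond this, apart from the polynomial factor in Theorem 2.

**Managerial Implications.** When $k\ell$ exceeds $T$, duration is worth far more than sample size. Doubling $N$ halves the variance bound, while doubling $T$ at least halves its exponent. Very early and very late adopters are valuable, and dropping them can be exponentially costly.

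**Future directions.** We have not determined the polynomial factor in Theorem 2. The theory also assumes homogeneous effects, Gaussian errors, and known upper bounds on $k$ and $\ell$. Adapting to unknown $k$ and $\ell$ is a natural next question.

## Appendix A: Statistical Reductions

**Proof of Proposition 1.** We use the following prior. Draw $\theta\sim\mathcal N(0,\omega^2)$ and set $\tau=\theta p$ and $\beta=-\theta f$. Independently for each unit, draw $\alpha_i\vec1+L_i\sim\mathcal N(0,\omega^2P_W)$. This respects $\operatorname{rank}L\le k$. Then
$$Y_i=\theta\,(x_{z_i}(p)-f)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\Sigma),\quad\Sigma=\sigma^2I+\omega^2P_W.$$

Fix the seed. The response in period $t$ depends only on earlier outcomes, so $Y\mapsto\xi$ is a triangular bijection that preserves Lebesgue measure. The likelihood is therefore the Gaussian density of $\xi$. Hence the posterior of $\theta$ is normal, with precision
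$$\omega^{-2}+\sum_i(x_{z_i}(p)-f)^\top\Sigma^{-1}(x_{z_i}(p)-f)\le NJ/\sigma^2+O(\omega^{-2}),$$
uniformly in the data.

An interval of fixed half-width has the largest posterior probability when it is centered at the posterior mean. Coverage $0.95$ thus forces $v\,(NJ/\sigma^2+O(\omega^{-2}))\ge1$. Let $\omega\to\infty$. $\square$

**Proof of Proposition 2.** We may assume that $2G$ divides $N$. Absorbing means into $\alpha$ and $\beta$, we may also assume that the rows and columns of $L$ sum to zero.

Let $n=N/2$. For a matrix $X$ with $N$ rows, let $X^\pm$ have one row $(X_i\pm X_{i'})/\sqrt2$ for each pair $\{i,i'\}$. Given the pairing, $\varepsilon^+$, $\varepsilon^-$ and the allocation of pairs are independent. All matrices below act on $\vec1^\perp$, where $Y^-=L^-+\varepsilon^-$.

*Step 1: differences control sums.* Let $U$ be an orthonormal basis of the column space of $L$. Put $Q=UU^\top$, and let $\Pi$ be the permutation matrix of the pairing. Then
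$$\|U^\top\Pi U\|_F^2=\sum_{i,j}Q_{ij}Q_{i'j'}.$$
The terms with $i=j$ contribute at most $k^2/(N-1)$ in expectation. The terms with $i'=j$ contribute at most $k/(N-1)$.

Otherwise, $(i',j')$ equals each ordered pair of distinct units outside $\{i,j\}$ with probability $1/((N-1)(N-3))$. Since $Q\vec1=0$, the entries of $Q$ at these pairs sum to
$$(e_i+e_j)^\top Q(e_i+e_j)-\sum_{l\ne i,j}Q_{ll},$$
which has absolute value at most $2k$. Also $\sum_{i,j}|Q_{ij}|\le N\sqrt k$. Hence $\mathbb E\|U^\top\Pi U\|_F^2\le Ck^2/N$.

With probability at least $1-Ck^2/N$, we therefore have $\|U^\top\Pi U\|\le1/2$. Because $\|L^\pm h\|^2=\frac12(Lh)^\top(I\pm\Pi)Lh$, on this event
$$\|L^+h\|^2\le3\|L^-h\|^2\quad\text{for all }h.$$

*Step 2: the projection removes most of $L$.* Let $Q^-$ project onto the column space of $L^-$. For a unit vector $h\in H$, Weyl's inequality gives $\|Y^-h\|\le\|\varepsilon^-\|$. Since $(I-Q^-)Y^-=(I-Q^-)\varepsilon^-$,
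$$\|L^-h\|\le\Big(\|\varepsilon^-\|^2-s_{\min}\big((I-Q^-)\varepsilon^-\big)^2\Big)^{1/2}+\|Q^-\varepsilon^-\|.$$

The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ all lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this to the three matrices above and use Step 1. For any $\delta>0$ and large $N/T$, with probability at least $1-\delta-Ck^2/N$,
$$\|L^+P_H\|^2\le C_\delta\,\sigma^2\sqrt{NT}. \tag{4}$$

*Step 3: the regression.* List $n$ slots, $n/G$ for each path, and let $\pi$ be the random bijection from pairs to slots. Let $\mathcal X(p)$ be the matrix with row $\sqrt2P_H(x_z(p)-\bar x(p))$ for each slot with path $z$. By (3), $\|\mathcal X(p)\|_F^2\ge NI_k\,p(1)^2$.

Hence there is a unique $A$ in the range of $\mathcal X$ with $\langle A,\mathcal X(p)\rangle=p(1)$ for all $p$, and $\|A\|_F^2\le1/(NI_k)$. These are the least squares weights. The rows of $A$ lie in $H$ and sum to zero, so
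$$\hat\theta-\theta=\sum_\nu\langle A_{\pi(\nu)},\varepsilon^+_\nu\rangle+\sum_\nu\langle A_{\pi(\nu)},L^+_\nu\rangle .$$

Condition on the pairing and on $\varepsilon^-$, which determine $H$ and $A$. The first sum is $\mathcal N(0,\sigma^2\|A\|_F^2)$. The second is a permutation sum over an array with zero row and column sums. It has mean zero and, on the event (4), variance
$$\frac1{n-1}\sum_{\nu,c}\langle A_c,L_\nu^+\rangle^2\le C_\delta\,\sigma^2\|A\|_F^2\sqrt{T/N}.$$
Apply Chebyshev's inequality to the second sum, take the limit, and then let $\delta\to0$. $\square$

## Appendix B: Sinusoidal Factors and the Case without Carryover

**Lemma 1.** Let $0\le\kappa\le\ell$, $M=T-\kappa$, $\zeta=e^{2\pi\mathrm i/M}$, and $r=\lfloor k/2\rfloor$ with $2r\le M-2$. Let $p$ be a real profile with $p(1)=1$. Proposition 1 applies in the following two cases.

(a) For staggered designs with adoption dates in $[\kappa+1,T+1-\kappa]$, take
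$$J=\frac1{4M}\sum_{j=r+1}^{M-r-1}\frac{|p(\zeta^j)|^2}{\sin^2(\pi j/M)}.$$

(b) For arbitrary designs and $\kappa=0$, take $J=\frac T4\max_{r<j<T-r}|p(\zeta^j)|^2$.

*Proof.* Let $W$ be spanned by $\vec1$ and the vectors $\cos(2\pi jt/M)$ and $\sin(2\pi jt/M)$ for $1\le j\le r$.

(a) We have $t-j-a\in[-M,M-1]$, and on this range $1\{s\ge0\}=\lfloor s/M\rfloor+1$. The response to adoption at date $a$ is therefore
$$\frac tM+c_a-\sum_jp_j\operatorname{frac}\Big(\frac{t-j-a}M\Big), \tag{5}$$
where $c_a$ does not depend on $t$. Take $f_t=t/M$.

The last term in (5) is $M$-periodic. Its discrete Fourier transform at frequency $j\neq0$ has modulus $|p(\zeta^j)|/|1-\zeta^j|$. Remove the frequencies $|j|\le r$ and apply Parseval's identity. This bounds the distance to $W$, because the $T-\ell$ recorded periods fit in one cycle.

(b) In the recorded periods, the response equals the cyclic convolution of $p$ and $z$. Apply Parseval's identity together with $\sum_t(z_t-\bar z)^2\le T/4$. $\square$

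**Proof of Theorem 1.** The lower bound is Lemma 1(a) with $p=1$ and $\kappa=0$.

Under the linear rollout, $a$ is uniform modulo $T$. By (5), the covariance of the response on $\vec1^\perp$ is then circulant, with eigenvalues $1/(4T\sin^2(\pi j/T))$ for $1\le j<T$. The infimum in (3) removes the $k$ largest eigenvalues, so $I_k=S_k$. Apply Proposition 2. $\square$

**Proof of (2).** If $P$ is a real polynomial of degree at most $\ell$ with the parity of $\ell$, then
$$p(e^{2\mathrm i\vartheta})=e^{\mathrm i\ell\vartheta}P(\cos\vartheta)/P(1) \tag{6}$$
defines a real profile with $p(1)=1$, provided $P(1)\ne0$.

Take $P(x)=\mathsf T_\ell(x/\cos u)$, where $\mathsf T_\ell$ is the Chebyshev polynomial and $u=\pi(r+1)/T$. Then $|P(\cos\vartheta)|\le1$ on $[u,\pi-u]$. Since $\sec u\ge\cosh u$, we have $P(1)\ge\cosh(\ell u)$. Apply Lemma 1(a). $\square$

## Appendix C: Four Lemmas

On the cone $k+\ell\le(1-\epsilon)T$, formula (1) gives
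$$\Phi\asymp\frac{k\ell}T,\qquad 0\le\partial_k\Phi\le\frac{C\ell}T,\qquad0\le\partial_\ell\Phi\le\frac{Ck}T,\qquad\frac{\pi k\ell}{T^2}\le-\partial_T\Phi\le\frac{Ck\ell}{T^2}. \tag{7}$$
In each statement below, $\lessapprox$ refers to the exponent appearing in that statement.

For integers $M$ and $0\le m\le M-2$, put
$$n=M-m-1,\qquad\psi=\frac\pi{2M},\qquad\chi=(m+1)\psi,\qquad\vartheta_\mu=(2\mu+m)\psi\quad(1\le\mu\le n).$$
The nodes satisfy $\vartheta_{n+1-\mu}=\pi-\vartheta_\mu$. Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials, with positive leading coefficients, for
$$\langle f,g\rangle=\sum_\mu\sin\vartheta_\mu\,f(\cos\vartheta_\mu)\,g(\cos\vartheta_\mu).$$
Each $\varphi_i$ has the parity of $i$, and its zeros lie in $[-\cos\vartheta_1,\cos\vartheta_1]$.

**Lemma 2 (Growth).** If $m+1+d\le(1-\epsilon)M$, then $\varphi_d(1)^2\approx\frac{d+1}M\,e^{\Phi(m,d,M)}$.

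*Proof. Step 1: the recurrence.* Define
$$\mathcal Df(\cos\vartheta)=\frac{f(\cos(\vartheta+\psi))-f(\cos(\vartheta-\psi))}{-2\sin\psi\sin\vartheta},\qquad\mathcal Lf=\mathcal D\big[(\cos^2\chi-x^2)\,\mathcal Df\big].$$
The operator $\mathcal L$ maps polynomials to polynomials without raising the degree. It is symmetric by summation by parts, because $\cos^2\chi-\cos^2\vartheta$ vanishes at $\vartheta_1-\psi$ and $\vartheta_n+\psi$. The monic orthogonal polynomials $P_0,\dots,P_n$ are therefore its eigenfunctions.

Write $[i]=\sin i\psi/\sin\psi$, $\lambda=e^{\mathrm i\vartheta}$, $\mathsf C_i=\lambda^i+\lambda^{-i}$ and $\mathsf U_{i-1}=\sin i\vartheta/\sin\vartheta$. Then
$$\mathcal D\mathsf C_i=2[i]\mathsf U_{i-1},\qquad(\cos^2\chi-x^2)\mathsf U_{i-1}=\tfrac14(\mathsf C_{i-1}-\mathsf C_{i+1})-\sin^2\chi\,\mathsf U_{i-1}.$$
For $i\ge2$ it follows that
$$\mathcal L\mathsf C_i=-[i][i+1]\lambda^i-\big([2i]+4\sin^2\chi\,[i][i-1]\big)\lambda^{i-2}+\cdots.$$
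Since $[i][i+1]-[i-2][i-1]=[2][2i-1]$, we get $2^iP_i=\lambda^i+e_i\lambda^{i-2}+\cdots$ with
$$e_i=\frac{[2i]+4\sin^2\chi\,[i][i-1]}{[2][2i-1]}.$$
This formula also holds for $i=1$.

In the recurrence $xP_i=P_{i+1}+b_iP_{i-1}$, we have $4b_i=1+e_i-e_{i+1}$. Use the identities
$$[2i][2i+1]-[2i+2][2i-1]=[2],\qquad[i+1][2i-1]-[i-1][2i+1]=[2][i],$$
and $[2i-1][2i+1]+1=[2i]^2$. They give
$$b_i=\frac{c_i^2}{\sin(2i-1)\psi\,\sin(2i+1)\psi},\qquad c_i=\sin i\psi\,\sqrt{\cos^2i\psi-\sin^2\chi}.$$
The total weight is $\cos\chi/\sin\psi$. So the numbers $\Lambda_i=\varphi_i(1)\sqrt{\cos\chi/\sin(2i+1)\psi}$ satisfy $\Lambda_0=1$ and
$$\sin(2i+1)\psi\ \Lambda_i=c_{i+1}\Lambda_{i+1}+c_i\Lambda_{i-1}. \tag{8}$$

*Step 2: its growth.* We have $c_0=0$, and $c_i\le\frac12\sin2i\psi$ gives $c_i+c_{i+1}\le\sin(2i+1)\psi$. Thus $\Lambda_i$ is nondecreasing.

For real $0\le i\le d$, define $\gamma_i$ by $\tanh\gamma_i=\sin\chi/\cos i\psi$. By the hypothesis, this ratio is at most $\cos(\epsilon\pi/2)$ and $\cos i\psi\ge\sin(\epsilon\pi/2)$. Hence $\gamma_i\asymp\chi$ and $c_i\asymp i\psi$. Also $\gamma_i$ is increasing, and
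$$c_ie^{\pm\gamma_i}=\sin i\psi\,(\cos i\psi\pm\sin\chi).$$

Let $\delta_i=c_i(\Lambda_i/\Lambda_{i-1}-e^{\gamma_i})$ for $i\ge1$. Equation (8) becomes $\delta_1=\rho_0$ and
$$\delta_{i+1}=\rho_i+e^{-\gamma_i}\frac{\Lambda_{i-1}}{\Lambda_i}\,\delta_i,$$
where
$$\rho_i=(1-\cos\psi)\sin(2i+1)\psi-\sin\chi\,\big(\sin(i+1)\psi-\sin i\psi\big).$$
Here $|\rho_i|\le\chi\psi$, and the multiplier of $\delta_i$ is at most $e^{-\gamma_0}$. Therefore $|\delta_i|\le C\psi\min(\chi i,1)$.

Both $\Lambda_i/\Lambda_{i-1}$ and $e^{\gamma_i}$ are at least one, so
$$|\log(\Lambda_i/\Lambda_{i-1})-\gamma_i|\le|\delta_i|/c_i\le C\min(\chi,1/i).$$
Summing over $i$ gives $\log\Lambda_d=\int_0^d\gamma_u\,du+O(\log(2+\chi d))$.

Finally, $2\gamma_u=\int_{u\psi-\chi}^{u\psi+\chi}\sec v\,dv=\partial_u\Phi(m+1,u,M)$. By (7), replacing $m+1$ by $m$ changes $\Phi$ by $O(1)$. Since $\sin(2d+1)\psi\asymp(d+1)/M$ and $\cos\chi\asymp1$, the lemma follows. $\square$

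**Lemma 3 (A Low-Pass Profile).** If $m+1+\ell\le(1-\epsilon)M$, there is a real profile with $p(1)=1$ and
$$\max_\mu|p(e^{2\mathrm i\vartheta_\mu})|^2\lessapprox e^{-\Phi(m,\ell,M)}.$$

*Proof.* We use (6), in two cases.

Suppose $(m+1)\ell^3\le M^3$. Take $P(x)=\mathsf T_\ell(x/\cos\chi)$. It is bounded by one at the nodes, and $P(1)=\cosh(\ell\gamma_0)$. Since $\gamma_u-\gamma_0\le C\chi(u\psi)^2$, we have $2\ell\gamma_0\ge\Phi-C$. This proves the claim.

Suppose instead that $(m+1)\ell^3>M^3$. Then $\ell>M/(m+1)$, and
$$(m+1)^{2/3}\le(m+1)\ell/M\le1+\Phi,$$
so powers of $m+1$ are absorbed by $\lessapprox$.

Take $P=\sum\varphi_i(1)\varphi_i$, summed over $i\le\ell$ with the parity of $\ell$. Then $\langle P,P\rangle=P(1)$. At least $M/(4(m+1))$ of these indices lie within $M/(2(m+1))$ of $\ell$. By Lemma 2 and (7), each of them has $\varphi_i(1)^2\gtrapprox e^\Phi$. Hence $P(1)\gtrapprox Me^\Phi$.

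Every weight $\sin\vartheta_\mu$ is at least $1/M$, so $|p(e^{2\mathrm i\vartheta_\mu})|^2\le M/P(1)\lessapprox e^{-\Phi}$. $\square$

**Lemma 4 (Closing Gaps).** Let $1\le j_1<\dots<j_n\le M-1$ and $\zeta=e^{2\pi\mathrm i/M}$. Every complex polynomial $q$ of degree at most $d\le n-1$ satisfies
$$|q(1)|^2\le4\Big(\sum_{i\le d}\varphi_i(1)^2\Big)\sum_\mu\sin\vartheta_\mu\,|q(\zeta^{j_\mu})|^2.$$

*Proof.* Assume $q(1)=1$ and $d\ge1$, since the case $d=0$ is immediate. Put $t_\mu=\pi j_\mu/M$.

*Step 1: real zeros.* The function $e^{-\mathrm id\vartheta}q(e^{2\mathrm i\vartheta})$ is a form of degree $d$ in $(\cos\vartheta,\sin\vartheta)$. It factors as $\prod_{i=1}^d(\cos\vartheta-s_i\sin\vartheta)$ with $s_i\in\mathbb C$. Replace each $s_i$ by the nearest point $\cot\xi_i$ of the real interval $[\cot t_n,\cot t_1]$. No factor increases in modulus at any $t_\mu$. We obtain
$$Q(\vartheta)=\prod_i\frac{\sin(\xi_i-\vartheta)}{\sin\xi_i},\qquad\xi_i\in[t_1,t_n],\qquad|Q(t_\mu)|\le|q(\zeta^{j_\mu})|. \tag{9}$$

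*Step 2: consecutive nodes.* Now let both nodes and zeros vary, subject to (9), to $t_{\mu+1}-t_\mu\ge\pi/M$, and to $t_\mu\in[\pi/M,\pi-\pi/M]$. This set of configurations is compact. Choose one that minimizes $t_n-t_1$. We claim that all its gaps equal $\pi/M$.

Otherwise, cut a larger gap at a point that is not a zero. Translate all nodes and zeros on the left of the cut slightly to the right. A node at which $Q$ vanishes keeps the value zero. At any other node $t$ on the left, the derivative of $\log|Q|$ under this motion is
$$-\sum_{\xi\text{ left}}\cot\xi-\sum_{\xi\text{ right}}\cot(\xi-t)\le-\Gamma,\qquad\Gamma=\sum_i\cot\xi_i.$$
The inequality is strict if there is a zero on the right. At a node $t$ on the right, each right zero contributes a constant factor, and each left zero contributes
$$-\cot(t-\xi)-\cot\xi=-\frac{\sin t}{\sin(t-\xi)\sin\xi}<0.$$

The motion thus preserves (9) if $\Gamma>0$, or if $\Gamma=0$ and there is a zero on the right. In all remaining cases, the mirror-image motion of the right group preserves (9). Either motion reduces $t_n-t_1$, a contradiction.

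*Step 3: centering.* We now have $t_\mu=\vartheta_\mu+\delta$, with $|\delta|<\vartheta_1$ because all nodes lie in $(0,\pi)$. The even part of $\vartheta\mapsto Q(\vartheta+\delta)$ is $P(\cos\vartheta)$ for a polynomial $P$ of degree at most $d$. Since $|Q|$ has period $\pi$ and the nodes are symmetric,
$$\langle P,P\rangle\le\sum_\mu\sin\vartheta_\mu\,Q(t_\mu)^2.$$

The function $Q(\cdot+\delta)$ has no zero in $(-\vartheta_1,\vartheta_1)$ and equals $1$ at $-\delta$. Hence $P(\cos\delta)\ge1/2$. The point $\cos\delta$ lies to the right of all zeros of the $\varphi_i$, so Cauchy–Schwarz gives
$$\tfrac14\le\langle P,P\rangle\sum_{i\le d}\varphi_i(\cos\delta)^2\le\langle P,P\rangle\sum_{i\le d}\varphi_i(1)^2.\qquad\square$$

**Lemma 5 (Row Selection).** Let $A$ be a complex matrix with rows $A_j$ and squared singular values $\nu_1\ge\nu_2\ge\cdots$. Let $x=\sum_jy_jA_j$, and let $m,s\ge0$ be integers. There is a set $E$ of at most $m+s$ rows with
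$$\operatorname{dist}\big(x,\operatorname{span}\{A_j:j\in E\}\big)^2\le\frac{\|y\|^2}{s+1}\sum_{i>m}\nu_i.$$

*Proof.* Put $m'=m+s$. We may assume $\operatorname{rank}A>m'$. Let $e_i$ denote the elementary symmetric functions. Weight each set $E$ of size $m'$ by the Gram determinant of its rows. By Cauchy–Binet, the weights sum to $e_{m'}(\nu)$.

The weighted sum of squared distances is the sum of the Gram determinants of the sets $E\cup\{x\}$. By Cauchy–Binet again, it is the increase in $e_{m'+1}$ of the eigenvalues when $A^*A$ is replaced by $A^*A+x^*x$.

In an eigenbasis of $A^*A$, the coordinates of $x$ are $\sqrt{\nu_i}\,y_i'$ with $\|y'\|\le\|y\|$. The increase is therefore
$$\sum_i|y_i'|^2\,\nu_i\,e_{m'}(\nu_{-i})\le\|y\|^2e_{m'+1}(\nu),$$
where $\nu_{-i}$ omits $\nu_i$.

Every set of $m'+1$ indices contains at least $s+1$ indices above $m$. Thus $(s+1)e_{m'+1}(\nu)\le e_{m'}(\nu)\sum_{i>m}\nu_i$. Some $E$ does at least as well as the weighted average. $\square$

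## Appendix D: With Carryover Effects

Let $p$ be a complex profile. Let $h=(h_t)_{\ell<t\le T}$ satisfy $\sum_th_t=0$, and extend it by zero. Define
$$g_u=\sum_jp_jh_{u+j},\qquad F_a=\sum_{u\ge a}g_u.$$
For every path $z$, we have $h^\top x_z(p)=\sum_ug_uz_u$. In particular, $F_a$ is the value of the contrast $h$ for a unit that adopts at date $a$. Note that $F_1=0$, and that $F_a=0$ for $a>T$.

Let $B_p$ be the map $h\mapsto(F_1,\dots,F_T)$ on $\vec1^\perp$. Let $R_m(p)$ be the sum of its squared singular values, omitting the $m$ largest. The next result is the core of the upper bounds.

**Proposition 3.** If $m+\ell+1\le(1-\epsilon)T$, then every complex profile satisfies
$$R_m(p)\gtrapprox|p(1)|^2\,\frac{T^2}{m+1}\,e^{-\Phi(m,\ell,T)}.$$

*Proof.* Assume $p(1)=1$ and write $\Phi=\Phi(m,\ell,T)$. Set
$$s=\Big\lfloor\frac\epsilon4\min\Big(m+1,\frac T{\ell+1}\Big)\Big\rfloor,\qquad b=\Big\lfloor\frac{\epsilon T}{12(m+1)}\Big\rfloor,$$
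and put $m'=m+s$, $d=\ell+3b$, $M=T+b$ and $\zeta=e^{2\pi\mathrm i/M}$. Then $m'+1+d\le(1-\epsilon/2)M$. By (7) and $(m+1)(\ell+1)/T\le1+\Phi$,
$$\Phi(m',d,M)=\Phi+O(1),\qquad b+1\asymp\frac T{m+1},\qquad d+1\lessapprox\frac T{m+1},\qquad\frac M{(b+1)(s+1)}\lessapprox1. \tag{10}$$

*Step 1: from singular values to sinusoids.* Write $\hat F(\lambda)=\sum_{a=1}^TF_a\lambda^{-a}$ and $\hat h(\lambda)=\sum_th_t\lambda^{-t}$. From $g_u=F_u-F_{u+1}$,
$$(1-\lambda)\hat F(\lambda)=p(\lambda)\hat h(\lambda),\qquad\hat F(1)=\sum_tt\,h_t.$$

Regard $(F_1,\dots,F_M)$ as a function on the integers modulo $M$. It vanishes at the $b+1$ residues $T+1,\dots,T+b+1$. Averaging the Fourier inversion formula over these residues gives
$$\hat F(1)=\sum_{j=1}^{M-1}y_j\hat F(\zeta^j),\qquad y_j=-\frac1{b+1}\sum_{a=T+1}^{T+b+1}\zeta^{ja},\qquad\|y\|^2\le\frac M{b+1}.$$

Let $A$ have as rows the functionals $h\mapsto\hat F(\zeta^j)$, for $1\le j<M$. Then $\|Ah\|^2\le M\|B_ph\|^2$, and row $j$ is a multiple of $h\mapsto\hat h(\zeta^j)$. Apply Lemma 5 to the functional $h\mapsto\sum_tt\,h_t$ on $\vec1^\perp$, and enlarge $E$ if necessary. We obtain $E\subset\{1,\dots,M-1\}$ with $|E|=m'$, and a function
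$$w(t)=t+c_0+\sum_{j\in E}c_j\zeta^{-jt}\qquad\text{with}\qquad\sum_{t=\ell+1}^T|w(t)|^2\le\frac{M^2R_m(p)}{(b+1)(s+1)}. \tag{11}$$

*Step 2: from sinusoids to a polynomial.* Let $w_1$ be the $M$-periodic function that equals $w$ on $\ell+1,\dots,T$ and is zero at the other residues. Let $\Delta$ be the backward difference of $w-w_1$. It is $M$-periodic, sums to $M$ over a period, and vanishes on $\ell+2,\dots,T$. Therefore
$$q(\lambda)=\frac1M\sum_{i=0}^{\ell+b}\Delta(T+1+i)\,\lambda^i$$
satisfies $q(1)=1$.

The backward difference of $w$ contains only the frequencies in $E\cup\{0\}$. At every other frequency $j$,
$$|q(\zeta^j)|=\frac{|1-\zeta^j|}M\,\Big|\sum_{t=\ell+1}^Tw(t)\zeta^{jt}\Big|.$$
Let $j_1<\dots<j_n$ list these other frequencies, and put $\varsigma_\mu=\sin(\pi j_\mu/M)$. Parseval's identity, (10) and (11) give
$$\sum_\mu\frac{|q(\zeta^{j_\mu})|^2}{\varsigma_\mu^2}\lessapprox R_m(p). \tag{12}$$

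*Step 3: this polynomial cannot be small.* Use the notation of Appendix C with $m'$ in place of $m$. Let $D(\lambda)=(1+\lambda+\dots+\lambda^b)/(b+1)$, so that
$$|D(\zeta^{j_\mu})|\le\min\big(1,\ 1/((b+1)\varsigma_\mu)\big).$$
Since $\mu\le j_\mu\le\mu+m'$, we have $\sin\vartheta_\mu\le\varsigma_\mu+m'\psi$. Hence
$$\sin\vartheta_\mu\,|D(\zeta^{j_\mu})|^4\,\varsigma_\mu^2\le\frac1{(b+1)^3}+\frac{m'\psi}{(b+1)^2}\le C\,\frac{(m+1)^3}{T^3}.$$
Lemma 2 and (10) give $\sum_{i\le d}\varphi_i(1)^2\lessapprox Te^\Phi/(m+1)^2$. Now apply Lemma 4 to $qD^2$, which has degree at most $d$:
$$1\lessapprox\frac{m+1}{T^2}\,e^\Phi\sum_\mu\frac{|q(\zeta^{j_\mu})|^2}{\varsigma_\mu^2}.$$
Together with (12), this proves the proposition. $\square$

**Proof of Theorem 2.**

*Lower bounds.* Use the profile of Lemma 3, with $m=2\lfloor k/2\rfloor$ and $M=T$, in Lemma 1. The nodes $\vartheta_\mu$ are exactly the angles $\pi j/T$ with $r<j<T-r$. Both bounds follow from $S_m\le CT/(k+1)$ and $\Phi(m,\ell,T)=\Phi+O(1)$.

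*Upper bound for the linear rollout.* Fix $p$ and $H$ in (3), and let $H'=\{h\in H:\sum_tt\,h_t=0\}$. For $h\in H'$, the contrast $F_a$ has mean zero and variance $\|B_ph\|^2/T$ under the linear rollout. Sum over an orthonormal basis of $H'$, which has codimension at most $k+1$ in $\vec1^\perp$. Ky Fan's principle and Proposition 3 give
$$I_k\ge\inf_{p(1)=1}\frac{R_{k+1}(p)}T\gtrapprox\frac T{k+1}\,e^{-\Phi}. \tag{13}$$
Proposition 2 proves the bound when $N\ge C(T+k^2)$.

*Upper bound for reversible treatment.* Put
$$K=1+\Big\lfloor\frac\epsilon2\min\Big(k+1,\frac T{\ell+1}\Big)\Big\rfloor\gtrapprox k+1.$$
Divide the periods into at most $K$ consecutive blocks of length $\ell_0=\lceil T/K\rceil$, the last possibly shorter. Take a Sylvester–Hadamard matrix of order in $(K,2K]$, and give each block its own nonconstant column.

The template has one path for each row of this matrix and each offset $o\in\{1,\dots,\ell_0\}$. In a block with sign $+1$, the path is treated from position $o$ on. In a block with sign $-1$, it is treated before position $o$. Thus $G\le4T$.

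Restrict $H$ to those $h$ for which $g$ sums to zero on every block. This adds at most $K$ to the codimension. The contrast of a path is then $\sum_\nu\pm F_{(\nu-1)\ell_0+o}$, summed over blocks with their signs. By orthogonality of the columns, it has mean zero and variance $\|B_ph\|^2/\ell_0$.

Proposition 3 applies with $m=k+K$ and margin $\epsilon/2$, and $\Phi(k+K,\ell,T)=\Phi+O(1)$. Hence
$$I_k\ge\inf_{p(1)=1}R_{k+K}(p)/\ell_0\gtrapprox Te^{-\Phi}.$$
Proposition 2 again proves the bound when $N\ge C(T+k^2)$.

*Long panels.* Let $T_0=\lceil10(k+1)^2/\epsilon\rceil$. If $T\le T_0$, the condition $N\ge C(k+1)^2$ already suffices. Otherwise put
$$B=\lfloor T/T_0\rfloor,\qquad T'=\lfloor T/B\rfloor\in[T_0,2T_0],\qquad\ell'=\lceil\ell/B\rceil.$$
Hold the treatment constant on consecutive groups of $B$ periods, and average the outcomes within each of the groups $\ell'+1,\dots,T'$. These averages satisfy Assumption 1 with parameters $(k,\ell',T')$, noise variance $\sigma^2/B$, and the same $\theta$. Assumption 2 holds with $\epsilon/2$, and $BT'\ge T/2$.

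By (1), $\Phi$ equals $k$ times a Lipschitz function of $(k/T,\ell/T)$. Since $|\ell'/T'-\ell/T|\le2/T'$, the exponent changes by $O((k+1)^2/T')=O(1)$. The two upper bounds, applied to the averaged data, now require only $N\ge C(k+1)^2$. $\square$

**Proof of Corollary 1.** Repeat the staggered lower bound with $M=T-\kappa\asymp T$. By (7), $\Phi+\pi k\ell\kappa/T^2\le\Phi(k,\ell,M)\le C\Phi$. Compare with the upper bound of Theorem 2. $\square$

**Proof of Corollary 2.** The lower bounds follow from Theorem 2, because $|\sum_j(\hat\tau_j-\tau_j)|^2\le T\|\hat\tau-\tau\|^2$.

For the upper bound, let $C_p$ be the map $h\mapsto g$ on all of $\mathbb C^{T-\ell}$. Choose $|\omega|=1$ with $|p(\omega)|\ge\|p\|$, and set $\tilde p(\lambda)=p(\omega\lambda)$. The matrices $C_p$ and $C_{\tilde p}$ differ by diagonal unitary factors, so they have the same singular values.

On $\vec1^\perp$ we have $\|g\|\le2\|F\|$ and $\|F\|\le T\|g\|$. Interlacing of singular values gives
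$$s_j(B_p)\ge\tfrac12s_{j+1}(C_p)=\tfrac12s_{j+1}(C_{\tilde p})\ge\frac{s_{j+1}(B_{\tilde p})}{2T}.$$
Proposition 3 with $m=k+2$ then yields $R_{k+1}(p)\ge T^{-C}e^{-\Phi}\|p\|^2$.

As in (13), the linear rollout therefore has information at least $T^{-C}e^{-\Phi}$ for each coefficient $\tau_j$. Step 3 in the proof of Proposition 2 applies to every coefficient on the same event (4). Sum the conditional mean squared errors and apply Markov's inequality. $\square$
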